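# Horizon-Independent Logarithmic Regret for Stochastic Shortest Path with Linear MDP

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that a sub-optimality gap removes the horizon from the stochastic shortest path (SSP) problem with a linear MDP, even from the logarithmic factors. Given an upper bound $B$ on the optimal cost-to-go and a lower bound $\Delta$ on the minimum gap, our algorithm has expected regret $\tilde O(\min\{d^2B^2/\Delta,\ dB\sqrt K\}+d^3B)$ over $K$ episodes. Here $d$ is the feature dimension, and $\tilde O$ hides only a power of $\ln(dBK/\Delta)$. Costs must be positive, but neither the algorithm nor the bound involves the minimum cost $c_{\min}$ or the optimal hitting time $T_\star$. The previous gap-dependent bound, due to Chen, Jain and Luo (2022), is of order $d^3B^4/(c_{\min}^2\Delta)$. We also prove a lower bound that matches ours up to logarithmic factors and the additive term $d^3B$. The algorithm is not computationally efficient.

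## 1 Introduction

In the stochastic shortest path (SSP) problem, a learner pays for each action until it reaches a goal state. It repeats this task for $K$ episodes, and its regret is its total cost minus the expected cost of the optimal policy. Episodes have no fixed length. The role of the horizon is played by the hitting time $T_\star$ of the optimal policy, or by its upper bound $B_\star/c_{\min}$, where $B_\star$ is the largest optimal cost-to-go and $c_{\min}$ is the smallest cost.

Vial et al. (2022) introduced SSP with a $d$-dimensional linear MDP to handle large state spaces. For this model, Chen et al. (2022) proved two guarantees that behave very differently:

$$O\Big(\frac{d^3B_\star^4}{c_{\min}^2\,\mathrm{gap}_{\min}}\ln^5\frac{dB_\star K}{c_{\min}}\Big)\qquad\text{and}\qquad \big(d^{3.5}B_\star\sqrt K+d^7B_\star^2\big)\,\mathrm{polylog}\frac{dB_\star K}{c_{\min}}.$$

The first is logarithmic in $K$ but polynomial in the horizon. They paired it with a lower bound $\Omega(dB_\star^2/\mathrm{gap}_{\min})$ and asked whether the factor $1/c_{\min}$ is needed. The second is called horizon-free, although it still diverges as $c_{\min}\to0$.

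Reading the two results together suggests a stronger question: *once there is a gap, does the horizon matter at all?*

A gap does not bound the horizon. Consider one state with two actions. Waiting costs $p/2$ and reaches the goal with probability $p$, while quitting costs $1$ and reaches it at once. The gap is $1/2$ and $T_\star=1/p$. Nor does a gap obviously help the existing analyses. They cover value functions at a resolution inverse to the number of steps, and their potential functions keep growing while optimal actions are played.

We show that the horizon nevertheless disappears. Let $B\ge B_\star$ and $\Delta\le\mathrm{gap}_{\min}$ be known. Our results are the following.

- In Section 3, we show that a learner can simulate an action that ends the episode at cost $2B$. The price is a constant factor in the regret and an additive $\tilde O(d^3B)$.
- In Section 4, we use this reduction to obtain expected regret $\tilde O(\min\{d^2B^2/\Delta,\ dB\sqrt K\}+d^3B)$, uniformly over all $c_{\min}>0$. If optimal actions are unique, then $\mathrm{gap}_{\min}$ replaces $\Delta$ outside the logarithms.
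- In the same section, we prove the lower bound $\Omega(\min\{d^2B^2/\Delta,\ dB\sqrt K\})$ on instances with $c_{\min}=1$. Thus, for small gaps and many episodes, arbitrarily small costs are no harder than unit costs, up to horizon-independent logarithmic factors.

These improvements are statistical. The logarithmic-regret algorithm of Chen et al. (2022) is efficient and takes no gap parameter, whereas ours searches over exponentially many hypotheses.

**Techniques.** First, we cover only those weight vectors that themselves have a gap. Two nearby such vectors assign zero gap to exactly the same actions, so the covering error does not accumulate along a trajectory.

Second, we replace the elliptical potential by a sampling lemma that is insensitive to the lengths of feature occupancies. It builds on the low-rank view of Bellman errors (Jiang et al., 2017), the trace inequality behind the information ratio (Russo and Van Roy, 2016; Zhang, 2022), and random sampling in the style of Clarkson (1995).

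Third, we improve a policy through duels that begin when a hypothesis first objects to an action. Localizing the analysis at the first suboptimal action is an idea of Dann et al. (2021) and Zhang et al. (2026). Here it becomes part of the algorithm. Most of the noise in a duel is shared by all hypotheses, which gives the optimal factor $d^2$.

**Related work.** Tabular SSP has been studied by Cohen et al. (2021) and Tarbouriech et al. (2021), among others, and linear mixture SSP by Min et al. (2022) and Di et al. (2023).

Bounds with no horizon dependence at all are known for tabular finite-horizon MDPs (Li et al., 2021; Zhang et al., 2022; Zhou et al., 2026). The horizon-free bound of Zhang et al. (2024) for linear MDPs retains logarithmic factors of the horizon, and we know of no published bound for linear MDPs that avoids them. Chen et al. (2023) show that zero costs rule out horizon-independent regret in SSP without prior knowledge.

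For gap-dependent regret in inhomogeneous linear MDPs with horizon $H$, He et al. (2021) obtain $\tilde O(d^3H^5/\Delta)$, and Zhang et al. (2026) obtain $\tilde O(d^2H^3/\Delta+d^6H^5)$. The latter work proves a lower bound quadratic in $d$ for a class of optimistic algorithms, and one linear in $d$ for arbitrary algorithms. Our quadratic lower bound for SSP applies to every algorithm.

## 2 Preliminary

An SSP instance $\mathcal M$ has a countable state space $\mathcal S$, a finite action set $\mathcal A$, an initial state $s_{\rm init}$, a goal $g\notin\mathcal S$, costs $c(s,a)\in[c_{\min},1]$, and transition distributions $P_{s,a}$. We assume $c_{\min}>0$ except in Proposition 4. Each of $K\ge2$ episodes starts at $s_{\rm init}$ and ends at $g$. At step $t$, the learner takes action $a_t$ in state $s_t$, then observes the cost $c_t$ and the next state $s_t'$.

**Learning objective.** Let $V^\star(s)$ be the smallest expected cost from $s$ among policies that reach $g$ almost surely, with $V^\star(g)=0$. We assume that $B_\star=\sup_sV^\star(s)$ is finite. Put $Q^\star(s,a)=c(s,a)+P_{s,a}V^\star$, so that $V^\star(s)=\min_aQ^\star(s,a)$. The regret is

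$$R_K=\sum_tc_t-KV^\star(s_{\rm init}),$$

and it is infinite if some episode never ends.

**Linear SSP.** We use the model of Vial et al. (2022).

**Assumption 1.** For some $d\ge2$, there are known features $\phi(s,a)\in\mathbb R^d$ and unknown $\theta,\mu(s')\in\mathbb R^d$ such that $c(s,a)=\phi(s,a)^\top\theta$ and $P_{s,a}(s')=\phi(s,a)^\top\mu(s')$. Moreover, $\|\phi(s,a)\|_2\le1$, $\|\theta\|_2\le\sqrt d$, and $\|\int f\,d\mu\|_2\le\sqrt d\,\|f\|_\infty$ for all bounded $f$.

**Key parameters and notations.** The learner knows $K$ and a number $B\ge\max\{1,B_\star\}$. Let $\mathrm{gap}(s,a)=Q^\star(s,a)-V^\star(s)$. Let $\mathrm{gap}_{\min}$ be the infimum of its positive values, capped at $B$. The learner also knows a number $\Delta\in(0,\mathrm{gap}_{\min}]$. A state may have several optimal actions. We call the instance *tie-free* if, at each state, all optimal actions have the same feature vector.

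For a sufficiently large absolute constant $C_0$, set

$$\iota=\lceil C_0\ln(dBK/\Delta)\rceil,\qquad \xi=2^{-\iota}.$$

The notation $O(\cdot)$ hides absolute constants, and in our results $\tilde O(\cdot)$ also hides powers of $\iota$. A quantity is *negligible* if it is at most $\xi$ times a fixed polynomial in $d,K,B/\Delta,\iota$. By enlarging $C_0$, it can be made smaller than the reciprocal of any other such polynomial.

Outside the statement of Theorem 2 and the lower bounds, we divide all costs by $B$. Thus $B=1$ and $\Delta\le1$. Then $Q^\star=\phi^\top w^\star$, where $w^\star=\theta+\int V^\star d\mu$ has norm at most $2\sqrt d$.

## 3 A Reduction to Episodes of Bounded Cost

Let $\widetilde{\mathcal M}$ be $\mathcal M$ with an extra action $\bot$, called *giving up*, that costs $2$ and moves to $g$. This leaves $V^\star$ unchanged. The price is the terminal cost of Cohen et al. (2021), but our policies will give up according to the cost spent rather than the time elapsed. We first develop two tools, and then use them to simulate $\bot$.

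### 3.1 A Finite Set of Hypotheses

For $w\in\mathbb R^d$, define

$$Q_w(s,a)=\phi(s,a)^\top w,\qquad V_w(s)=\min_{a\in\mathcal A}Q_w(s,a),\qquad \mathrm{gap}_w=Q_w-V_w,$$

with $V_w(g)=0$. Let $\pi_w$ be the greedy policy, with ties broken in a fixed way. For the extra action, put $Q_w(s,\bot)=2$ and $\phi(s,\bot)=0$.

Consider all $w$ with $\|w\|_2\le2\sqrt d$ such that, everywhere,

$$V_w\in[0,1],\qquad Q_w\le2,\qquad \mathrm{gap}_w\notin(0,\Delta).$$

This set is determined by the known features, and it contains $w^\star$. Let $W$ be a maximal $(\xi\Delta/2)$-separated subset. The usual volume bound gives

$$|W|\le\big(1+8\sqrt d/(\xi\Delta)\big)^d\le e^{d\iota}.$$

**Lemma 1.** Some $w^\circ\in W$ satisfies $|V_{w^\circ}-V^\star|\le\xi$ and $|\mathrm{gap}_{w^\circ}-\mathrm{gap}|\le\xi\cdot\mathrm{gap}$ everywhere in $\widetilde{\mathcal M}$.

*Proof.* Take $w^\circ$ within distance $\xi\Delta/2$ of $w^\star$. The values differ by at most $\xi\Delta/2$ and the gaps by at most $\xi\Delta$. This suffices where $\mathrm{gap}\ge\Delta$. Where $\mathrm{gap}=0$, we get $\mathrm{gap}_{w^\circ}<\Delta$, which forces $\mathrm{gap}_{w^\circ}=0$. ∎

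Define the temporal difference $\delta_t(w)=c_t+V_w(s_t')-Q_w(s_t,a_t)$, which lies in $[-2,2]$ for $w\in W$. For a set of steps, let $C$ be its total cost and $G_w$ the sum of $\mathrm{gap}_w(s_t,a_t)$ over it. Write $G_\star=G_{w^\star}$. Along consecutive steps from $s$ to $s'$,

$$\sum_t\delta_t(w)=C-G_w+V_w(s')-V_w(s).\tag{1}$$

Let $r_w=\theta+\int V_w\,d\mu-w$, so that $r_{w^\star}=0$. The conditional mean of $\delta_t(w)$ is $\phi(s_t,a_t)^\top r_w$. Suppose each weight $z_t$ is determined before $s_t'$ is drawn, and $\sum_t|z_t|$ is bounded. Then

$$\mathbb E\sum_tz_t\delta_t(w)=x^\top r_w\quad\text{for all }w,\qquad\text{where }x=\mathbb E\sum_tz_t\phi(s_t,a_t).\tag{2}$$

We apply (2) to sets of steps of bounded total cost. These have bounded size because $c_{\min}>0$, and the value of that bound never enters. In particular, a policy $\pi$ with bounded episode cost in $\widetilde{\mathcal M}$ satisfies

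$$\mathrm{reg}(\pi):=\mathbb E_\pi[C]-V^\star(s_{\rm init})=\mathbb E_\pi[G_\star].\tag{3}$$

### 3.2 A Scale-Free Sampling Lemma

The vector $x$ in (2) can be as long as the horizon, so we need a measure of progress that ignores its length. In the next lemma, $\ell(u,w)$ stands for the evidence against $w$ obtained by testing $u$.

**Lemma 2.** Let $U\subseteq W$, $\ell:U\times U\to[0,\infty)$ and $\kappa>0$. Suppose that whenever $u,w_1,\dots,w_{4d-1}\in U$, not necessarily distinct, satisfy $\sum_j\ell(u,w_j)\le\kappa$, there is $x\in\mathbb R^d$ with

$$x^\top r_u>0\qquad\text{and}\qquad\sum_j(x^\top r_{w_j})^2\le(x^\top r_u)^2.$$

Then every distribution $\rho$ on $W$ satisfies

$$\sum_{u,w\in U}\rho(u)\rho(w)\ell(u,w)\ge\frac{\kappa\,\rho(U)^2}{8d}.$$

*Proof.* Take any $u_1,\dots,u_{4d}\in U$, and let $I$ be the set of indices $i$ with $\sum_{j\ne i}\ell(u_i,u_j)\le\kappa$. For $i\in I$, scale the promised vector $x_i$ so that $x_i^\top r_{u_i}=1$.

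The matrix $A=(x_i^\top r_{u_j})_{i,j\in I}$ has trace $|I|$, rank at most $d$, and $\|A\|_F^2\le2|I|$. Since $(\mathrm{tr}\,A)^2\le\mathrm{rank}(A)\|A\|_F^2$, we get $|I|\le2d$. Hence $\sum_{i\ne j}\ell(u_i,u_j)\ge2d\kappa$.

Now average over independent $u_i\sim\rho(\cdot\mid U)$. The sum has fewer than $16d^2$ terms, and they all have the same mean. ∎

### 3.3 Simulating the Extra Action

Chen et al. (2022) bound the number of intervals that miss the goal through the regret of a finite-horizon learner. We instead measure intervals in cost, let them span several episodes, and bound their number using Lemma 2.

> **Algorithm 1: Simulation of $\widetilde{\mathcal M}$**
>
> **Input:** a learner $\mathfrak A$ for $\widetilde{\mathcal M}$. Set $\mathcal H=W$ and $L=2^{10}d\iota^2$.
>
> 1. In each episode, follow $\mathfrak A$. If it chooses $\bot$, report cost $2$ and next state $g$ to it. Then take *escape steps* until $g$ is actually reached.
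> 2. Concatenate the escape steps of all episodes and divide them into *intervals*. At the start of an interval, draw $u$ uniformly from $\mathcal H$. Every step of the interval follows $\pi_u$. The interval closes when its cost reaches $L$ or episode $K$ ends.
> 3. When an interval closes, remove from $\mathcal H$ every $w$ for which $|\sum_t\delta_t(w)|>3\iota\sqrt L$ on some prefix of the interval. If $\mathcal H$ becomes empty, reset it to $W$.

**Theorem 1.** Suppose the cost of $\mathfrak A$ in each episode is bounded by a constant, and let $\widetilde R_K$ be its regret in $\widetilde{\mathcal M}$. Algorithm 1 finishes almost surely and ensures

$$\mathbb E[R_K]\le16\,\mathbb E[\widetilde R_K]+O(d^3\iota^3).$$

The proof is in Appendix A.

## 4 A Horizon-Independent Algorithm

We now design a learner for $\widetilde{\mathcal M}$. It keeps a deterministic, history-dependent policy $\pi$, and in each phase it shrinks an upper bound on $\mathrm{reg}(\pi)$ by a constant factor. Set $\Gamma=7\iota^3$ and $\Lambda=\Gamma^2\iota^2$.

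**Switching.** We say that $u\in W$ *objects* at the first step of an episode where $\pi$ proposes an action with $\mathrm{gap}_u>0$. The policy $\pi\triangleright u$ follows $\pi$ before that step and follows $\pi_u$ from that step on. At the objection it sets $\beta_1=\xi$, and it then updates

$$\beta_{t+1}=\beta_t(1+c_t/2).$$

It gives up if $\beta_t\ge4$ and the goal has not been reached.

**Duels.** A *duel* of $u$ against $\pi$ first plays $\pi$ repeatedly, until it completes an episode in which $u$ objects. It then does the same with $\pi\triangleright u$. The portions of these two episodes from the objection onward are called parts $0$ and $1$. With superscripts marking the parts, define

$$Y=C^0-C^1,\qquad F_w=G_w^0-G_w^1+\sum_{t\in\text{part }1}\beta_t\delta_t(w).$$

Here $Y$ is the observed gain from switching, and $F_w$ is the gain predicted by $w$. The last sum has mean zero for $w=w^\star$. For $w=u$, it is large whenever part 1 gives up, so $u$ cannot hide its errors behind the truncation.

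Let $\bar F_w$ be $F_w$ clipped to $[-7\Gamma,7\Gamma]$. We say that $w$ *overflows* in a duel if $\max\{G_w^0,G_w^1\}>\Gamma$.

> **Algorithm 2: Policy Improvement by Duels**
>
> Let $\pi$ give up immediately, and set $\epsilon=2$. While $\epsilon>1/K$, run the following *phase*.
>
> 1. Play $\pi$ for $\lceil d\Lambda/\epsilon\rceil$ episodes. Call $w\in W$ a *challenger* if the average of $\min\{G_w,\Gamma\}$ over these episodes is at least $\epsilon/2$. Give each challenger weight $1$.
> 2. While some weight is positive, run up to $2^{16}d^2\iota$ *trials* as follows.
>    - **Sample.** Draw a challenger $u$ with probability proportional to its weight.
>    - **Test.** For the *levels* $\gamma=\Gamma,\Gamma/2,\dots$, run $\lceil\Lambda/\gamma^2\rceil$ fresh duels of $u$ against $\pi$. Let $\hat h$ and $\hat y$ be the averages of $\bar F_u$ and $Y$. Stop at the first $\gamma$ with $\max\{\hat h,\hat h-\hat y\}\ge12\gamma$.
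>    - **Accept.** If $\hat y\ge\hat h/2$, replace $\pi$ by $\pi\triangleright u$ and go to step 3.
>    - **Reject.** Otherwise, run $m=\lceil d\Lambda/\gamma\rceil$ fresh duels and let $f_w$ be the average of $\bar F_w$. Give weight $0$ to each $w$ that overflows in one of them. Then run $\lceil\Lambda/\gamma^2\rceil$ further duels, let $\tilde y$ be their average of $Y$, and multiply the weight of each $w$ by $\exp(-(f_w-\tilde y)^2/\gamma^2)$.
> 3. Replace $\epsilon$ by $23\epsilon/24$.
>
> After the last phase, keep playing $\pi$. Halt as soon as $K$ episodes are complete.

**Analysis.** We analyze the algorithm without its halting rule. The actual run consists of its first $K$ episodes.

Call a phase *regular* if $\mathrm{reg}(\pi)\le\epsilon$ and every challenger $w$ has $\mathbb E_\pi\min\{G_w,\Gamma\}\ge\epsilon/4$. Lemmas 3–6 concern a regular phase. For a challenger $u$, let $p$ be the probability that it objects in an episode. For its duels, put

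$$h=\mathbb E\bar F_u,\qquad y=\mathbb EY,\qquad \sigma=\max\{h,\ h-y\}.$$

The first lemma shows that $\sigma$ controls both the regret of a duel and the noise in the prediction of $w^\circ$.

**Lemma 3.** Every challenger $u$ satisfies the following.

1. $h\ge\Delta/2$ and $ph\ge\epsilon/8$.
2. $\mathrm{reg}(\pi)\le8p\sigma$ and $\mathrm{reg}(\pi\triangleright u)=\mathrm{reg}(\pi)-py\le9p\sigma$.
3. If the instance is tie-free, then $\sigma\ge\mathrm{gap}_{\min}/17$.
4. $|\mathbb E\bar F_{w^\circ}-y|$ is negligible, and $\mathbb E\bar F_{w^\circ}^2\le420\,\Gamma\sigma$.

After a rejection, write $D_w=(f_w-y)/\gamma$ and $\zeta=(\tilde y-y)/\gamma$. A trial is *accurate* if $|\hat h-h|\le\gamma$ and $|\hat y-y|\le\gamma$ at every level it visits. It is *sound* if it is accurate and, in case of rejection, $w^\circ$ does not overflow in the $m$ duels and $|D_{w^\circ}|\le2^{-8}/\sqrt d$.

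**Lemma 4.** A trial is sound except with negligible probability. Every level reached with no earlier inaccuracy has $\gamma\ge\sigma/28$. An accurate acceptance implies $y\ge h/3$, and an accurate rejection implies $h-y\ge4\gamma$.

Define $\lambda(w)=\exp(-D_w^2+2D_w\zeta)$ if the trial is an accurate rejection and $w$ does not overflow in the $m$ duels. Otherwise set $\lambda(w)=0$. After an accurate rejection, the algorithm multiplies the weight of $w$ by $e^{-\zeta^2}\lambda(w)$. The common factor $e^{-\zeta^2}$ does not affect sampling. The key step is the following consequence of Lemma 2.

**Lemma 5.** If $u$ is drawn from any distribution $\rho$ on the challengers, then

$$\mathbb E\sum_w\rho(w)\lambda(w)\le1-\frac{2^{-13}}d.$$

The weight of $w^\circ$ decays more slowly than this, so rejections cannot continue for long.

**Lemma 6.** If $w^\circ$ is a challenger, the probability that all trials of the phase are sound and none accepts is at most $\xi$.

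**Regret guarantee.** A trial uses $\tilde O(\sigma^{-2}+d\sigma^{-1})$ duels, each with expected regret $O(\sigma)$, and there are $\tilde O(d^2)$ trials. This leads to our main result, stated in the original units. Appendix B contains all proofs for this section.

**Theorem 2.** On every linear SSP with $c_{\min}>0$, $B_\star\le B$ and $\mathrm{gap}_{\min}\ge\Delta$, Algorithm 1 with Algorithm 2 as $\mathfrak A$ ensures

$$\mathbb E[R_K]=O\left(\Big(\min\Big\{\frac{d^2B^2}{\Delta},\ dB\sqrt K\Big\}+d^3B\Big)\ln^{10}\frac{dBK}{\Delta}\right).$$

On tie-free instances, $d^2B^2/\Delta$ can be replaced by $d^2B^2/\mathrm{gap}_{\min}$.

Take $B=B_\star\ge1$ and $\Delta=\mathrm{gap}_{\min}$, and ignore logarithms. Theorem 2 then improves the gap-dependent bound of Chen et al. (2022) by a factor $(B_\star/c_{\min})^2$, and by a further factor $d$ when $\Delta\le B/d$. On tie-free instances, the input $\Delta=B/K$ gives the same guarantee without knowledge of the gap, as soon as $K\ge B/\mathrm{gap}_{\min}$.

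**Lower bounds.** The leading term cannot be improved.

**Theorem 3.** Let $d\ge18$, $B\ge2$, $\Delta\le B/8$ and $K\ge64d^2$. For every algorithm, there is a tie-free linear SSP with $c_{\min}=1$, $B_\star=B$ and $\mathrm{gap}_{\min}\ge\Delta$ on which

$$\mathbb E[R_K]=\Omega\big(\min\{d^2B^2/\Delta,\ dB\sqrt K\}\big).$$

Theorems 2 and 3 match up to logarithmic factors whenever $\Delta\le B/d$ and $K\ge d^4$.

Although the size of $c_{\min}$ is irrelevant, its positivity is needed. We record a version, with a gap, of the obstruction found by Chen et al. (2023).

**Proposition 4.** Allow zero costs, and take $d=2$ and $B=\Delta=1$. Every algorithm has worst-case expected regret at least $K$.

## 5 Conclusion

For linear SSP with positive costs and a gap, the regret can be bounded with no reference to the horizon. For small gaps and many episodes, its minimax order is $d^2B^2/\Delta$ up to logarithmic factors.

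Three questions remain. The first is whether an efficient algorithm attains this bound, since $W$ is exponentially large and its construction uses the whole feature map. The second is whether one can adapt to an unknown gap in the presence of ties. The third is whether the additive term $d^3B$ is necessary.

## A Omitted Details for Section 3

We prove Theorem 1. Fix an interval and condition on the history before its hypothesis $u$ is drawn. Its cost is at most $L+1$. Its steps within one episode form a *piece*, and every piece except possibly the last ends at $g$. Steps taken by $\mathfrak A$ between pieces receive weight zero in (2).

Let $X_w$ be the running sum of $\delta_t(w)$ over the interval. By (1), on every prefix,

$$X_w=C-G_w-\sum_{\text{pieces}}V_w(\text{first state of the piece})+V_w(\text{last state}).\tag{4}$$

**The hypothesis $w^\circ$ is rarely removed.** The process $X_{w^\star}$ is a martingale with increments in $[-1,1]$. Since $V^\star(s_t)\le c_t+P_{s_t,a_t}V^\star$ and $V^\star\in[0,1]$, its conditional variance at step $t$ is at most

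$$\mathbb E_t\big[V^\star(s_t')^2-V^\star(s_t)^2\big]+2c_t.$$

Over any suffix of the interval, the differences of squares sum to at most $1$. So the remaining increment after any stopping time has conditional second moment at most $2L+3$.

Put $b=\sqrt{4L+6}$. By Kolmogorov's inequality, from any stopping time the process moves a further distance $b$ with probability at most $1/2$. Each such move overshoots by at most $1$. Iterating $\iota$ times shows that, with probability at least $1-\xi$, all prefixes satisfy

$$|X_{w^\star}|\le\iota(b+1)\le2.2\,\iota\sqrt L.$$

On this event, (4) gives $G_\star\le L+2+2.2\,\iota\sqrt L$. Lemma 1 and (4) give $|X_{w^\circ}-X_{w^\star}|\le\xi(G_\star+K+1)$, which is negligible. Thus the interval removes $w^\circ$ with probability at most $\xi$.

**Two types of interval.** Let $C$ now be the cost of the whole interval and $n$ its number of pieces. Let $\rho$ be uniform on $\mathcal H$, and set

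$$U=\{u\in\mathcal H:\ \mathbb E[C-n\mid u]\ge L/2\}.$$

The interval has type 0 if $\rho(U)<1/2$ and type 1 otherwise. Let $J\le K$ be the number of times $\mathfrak A$ gives up, and let $M$ be the number of intervals. We count only the first $M'=\min\{M,N\}$ intervals, for an arbitrary integer $N$.

**Type 0.** Let $n'$ count the pieces that end at $g$, and let $e$ indicate that the interval closes with cost below $L$. Then $n\le n'+1$ and $C\ge L(1-e)$. For $u\notin U$, it follows that

$$\mathbb E[n'+Le\mid u]>L/2-1\ge L/4.$$

So a type 0 interval has $\mathbb E[n'+Le]\ge L/8$. The sum of $n'+Le$ over all intervals is at most $J+L$. Hence the expected number of type 0 intervals is at most $8\,\mathbb EJ/L+8$.

**Type 1.** Let $\ell(u,w)$ be the probability that $w$ is removed when $u$ is drawn. We verify the hypothesis of Lemma 2 with $\kappa=1/8$.

Given $u,w_1,\dots,w_{4d-1}$ as in that lemma, stop the sums just after the first step at which some $|X_{w_j}|$ exceeds $3\iota\sqrt L$. This happens with probability at most $1/8$. Let $x$ be the vector that (2) gives for the stopped sums. Then $|x^\top r_{w_j}|\le3\iota\sqrt L+2\le4\iota\sqrt L$, so

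$$\sum_j(x^\top r_{w_j})^2\le64d\iota^2L=L^2/16.$$

Since $G_u=0$, equation (4) gives

$$x^\top r_u\ge\mathbb E[C-n\mid u]-(L+1)/8\ge L/4.$$

Lemma 2 now shows that a type 1 interval removes an expected fraction at least $1/(256d)$ of $\mathcal H$.

Consider the potential $\sum_{i=1}^{|\mathcal H|}1/i$, which is at most $2d\iota$. A removal decreases it by at least the fraction removed. It increases only at a reset, and every reset requires a new removal of $w^\circ$. The expected number of resets is therefore at most $\xi\,\mathbb EM'$. So the expected number of type 1 intervals is at most $512d^2\iota(1+\xi\,\mathbb EM')$.

**Putting everything together.** Add the two counts, use $512d^2\iota\xi\le1/2$, and let $N\to\infty$. This gives

$$\mathbb EM\le16\,\mathbb EJ/L+16+1024d^2\iota.$$

Hence all episodes end almost surely. The expected cost of the escape steps is at most $(L+1)\mathbb EM\le17\,\mathbb EJ+O(d^3\iota^3)$.

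The regret $R_K$ equals $\widetilde R_K-2J$ plus the cost of the escape steps. Finally, $\mathrm{gap}(s,\bot)\ge1$, so (3) gives $\mathbb EJ\le\mathbb E\widetilde R_K$. The theorem follows. ∎

## B Omitted Details for Section 4

### B.1 Bounds Along a Trajectory

After a switch, $\beta_t$ never exceeds $6$. Since $1+c/2\ge(3/2)^c$ on $[0,1]$, the cost spent following $\pi_u$ is at most $\log_{3/2}(6/\xi)\le2\iota$. There are at most $24\ln(2K)+1\le\iota$ phases, and each adds at most one switch. So every policy used by Algorithm 2 has episode cost at most $3\iota^2$. In particular, $|Y|\le3\iota^2\le\Gamma$.

By (1) and (2), from any point of an episode, the conditional mean of the remaining sum of true gaps is at most $3\iota^2$. Each gap is at most $2$. Applying Markov's inequality repeatedly gives $\Pr(G_\star>k(6\iota^2+2))\le2^{-k}$ for every integer $k\ge1$. With Lemma 1, this yields

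$$\Pr(G_{w^\circ}>\Gamma)\le\xi,\qquad\mathbb E(G_{w^\circ}-\Gamma)_+\le\Gamma\xi.\tag{5}$$

These bounds hold for a whole episode and for either part of a duel.

Next, number the steps of part 1 other than $\bot$ as $1,\dots,n$, and put $\beta=\beta_{n+1}$. A step with action $\bot$ has $\delta_t(w)=0$. Since $\beta_tc_t=2(\beta_{t+1}-\beta_t)$, summation by parts gives

$$\sum_{t=1}^n\beta_t\big(\delta_t(w)+\mathrm{gap}_w(s_t,a_t)\big)=\sum_{t=1}^n(\beta_{t+1}-\beta_t)\big(2-V_w(s_t')\big)+\beta V_w(s_n')-\xi V_w(s_1).\tag{6}$$

For $w\in W\cup\{w^\star\}$, the right side lies in $[\beta-2\xi,\ 3\beta]$. Also $\beta_t<4$ for $t\le n$. Using Lemma 1 for the second inequality, we obtain

$$|F_w|\le G_w^0+5G_w^1+3\beta,\qquad|F_{w^\circ}-F_{w^\star}|\le\xi\,(G_\star^0+5G_\star^1+3\beta).\tag{7}$$

For $w=u$, the gaps in (6) vanish. Part 1 gives up only when $\beta\ge4$, so $G_u^1\le\beta/2$. The objection gives $G_u^0\ge\Delta\ge4\xi$. Therefore

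$$F_u\ge G_u^0+\beta/2-2\xi\ge(G_u^0+\beta)/2.\tag{8}$$

Both (7) and (8) remain valid when the two parts are replaced by nonempty prefixes.

For any such prefixes, let $s^0,s^1$ be their first states and $e^0,e^1$ their last states. Define

$$X_w=\sum_{\text{prefix }1}(1+\beta_t)\delta_t(w)-\sum_{\text{prefix }0}\delta_t(w)+V_w(s^1)-V_w(s^0).$$

By (1), with $F_w$ and $Y$ computed on the prefixes,

$$X_w=F_w-Y+V_w(e^1)-V_w(e^0).\tag{9}$$

The states $s^0$ and $s^1$ have the same law. Suppose the prefixes end at stopping times. Applying (2) conditionally on the objection, we find one vector $x$ such that

$$\mathbb EX_w=x^\top r_w\quad\text{for all }w.\tag{10}$$

Taking the full parts and $w=w^\star$ gives $\mathbb EF_{w^\star}=y$.

### B.2 Proof of Lemma 3

By (8), $\bar F_u\ge(\min\{G_u^0,\Gamma\}+\beta)/2$. Hence $h\ge\Delta/2$ and $\mathbb E\beta\le2h$. In an episode of $\pi$, all of $G_u$ is incurred from the objection onward. So regularity gives

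$$ph\ge\tfrac12\,\mathbb E_\pi\min\{G_u,\Gamma\}\ge\epsilon/8.$$

This proves item 1, and it also gives $\mathrm{reg}(\pi)\le\epsilon\le8p\sigma$.

The two policies agree before the objection, so their expected costs differ by $py$. Since $-y\le\sigma$, item 2 follows. By (3), item 2 implies

$$\mathbb EG_\star^0\le8\sigma,\qquad\mathbb EG_\star^1\le9\sigma.\tag{11}$$

For item 3, consider the action that $\pi$ proposes at the objection. Either it is $\bot$, or its feature differs from that of the action of $\pi_u$. On a tie-free instance, one of these two actions therefore has true gap at least $\mathrm{gap}_{\min}$. The history up to the objection has the same law in both episodes. Thus $\mathrm{gap}_{\min}\le\mathbb EG_\star^0+\mathbb EG_\star^1\le17\sigma$.

For item 4, combine (7), (11) and $\mathbb E\beta\le2\sigma$ to get

$$\mathbb E|F_{w^\star}|\le59\sigma,\qquad\mathbb E|F_{w^\circ}-F_{w^\star}|\le59\sigma\xi.$$

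By (7) and (5), $\mathbb E|\bar F_{w^\circ}-F_{w^\circ}|\le6\Gamma\xi$. Since $\mathbb EF_{w^\star}=y$ and $\sigma\le8\Gamma$, the bias is negligible. Finally, $\mathbb E\bar F_{w^\circ}^2\le7\Gamma\,\mathbb E|F_{w^\circ}|\le420\,\Gamma\sigma$. ∎

### B.3 Proof of Lemma 4

Write $\hat\sigma=\max\{\hat h,\hat h-\hat y\}$. At an accurate level, $|\hat\sigma-\sigma|\le2\gamma$. At the first level, $\sigma\le8\gamma$. If the test was accurate at level $2\gamma$ and did not stop there, then $\sigma\le24\gamma+4\gamma$. This proves $\gamma\ge\sigma/28$.

Since $\sigma\ge\Delta/2$, at most $\iota$ levels are reached with no earlier inaccuracy. By Hoeffding's inequality, each is inaccurate with probability at most $4\exp(-2\Lambda/(49\Gamma^2))\le\xi$.

At an accurate acceptance, $\hat y\ge\hat h/2\ge0$. So $\hat h=\hat\sigma\ge12\gamma$ and $h\ge11\gamma$. Hence

$$y\ge h/2-3\gamma/2\ge h/3.$$

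At an accurate rejection, $\hat h-\hat y\ge\hat\sigma/2\ge6\gamma$. Hence $h-y\ge4\gamma$.

Now condition on an accurate rejection. By (5), $w^\circ$ overflows in the $m$ duels with probability at most $2m\xi$. This is negligible, because $\gamma\ge\Delta/56$.

By Lemma 3, $\bar F_{w^\circ}$ has variance $O(\Gamma\gamma)$. Bernstein's inequality gives, with probability at least $1-2\xi$,

$$|f_{w^\circ}-\mathbb E\bar F_{w^\circ}|=O\Big(\sqrt{\Gamma\gamma\iota/m}+\Gamma\iota/m\Big)=O\big(\gamma/\sqrt{d\Gamma\iota}\big).$$

Adding the negligible bias from Lemma 3 gives $|D_{w^\circ}|\le2^{-8}/\sqrt d$ when $C_0$ is large. ∎

### B.4 Proof of Lemma 5

Given the outcome of the test, $\zeta$ is independent of the $m$ duels that determine the overflows and the $D_w$. Hoeffding's lemma gives

$$\mathbb Ee^{t\zeta}\le e^{t^2\Gamma^2/(2\Lambda)}\le e^{t^2/8}\qquad\text{for all }t\in\mathbb R.\tag{12}$$

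After an accurate rejection, it follows that

$$\mathbb E_\zeta\lambda(w)\le\mathbb I\{w\text{ does not overflow}\}\,e^{-D_w^2/2}.\tag{13}$$

Thus $\ell(u,w)=1-\mathbb E[\lambda(w)\mid u]$ is nonnegative. It suffices to verify the hypothesis of Lemma 2 with $U$ the set of challengers and $\kappa=2^{-10}$.

Suppose $\sum_{j=1}^{4d-1}\ell(u,w_j)\le\kappa$. By averaging, there is an outcome of the test for which the numbers $\ell_j=1-\mathbb E[\lambda(w_j)\mid u,\text{ outcome}]$ sum to at most $\kappa$. This outcome is an accurate rejection, since otherwise every $\ell_j$ would equal $1$. Fix it, together with its $\gamma$ and $m$. By Lemma 4, $h-y\ge4\gamma$.

**Overflows are rare.** Let $q_j$ be the probability that $w_j$ overflows in one duel. By (13),

$$\ell_j\ge1-(1-q_j)^m\ge\tfrac12\min\{1,mq_j\}.$$

So $mq_j\le2\ell_j$. The event $\mathcal E$ that some $w_j$ overflows in a given duel therefore has probability at most $1/m$.

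**Mean prediction errors are small.** Let $b_j$ and $v_j$ be the mean and variance of $D_{w_j}$. This variable is a sum of independent terms, each within $\eta=14\Gamma/(m\gamma)\le1/(4d)$ of its own mean. If $b_j^2\ge\eta^2$, then

$$\mathbb ED_{w_j}^4\le8(b_j^4+3v_j^2+\eta^2v_j)\le24\,(\mathbb ED_{w_j}^2)^2.$$

In that case, the Paley–Zygmund inequality gives $\Pr(D_{w_j}^2\ge b_j^2/2)\ge1/96$, and (13) yields

$$\ell_j\ge\frac{1-e^{-b_j^2/4}}{96}\ge\frac{\min\{1,b_j^2\}}{480}.$$

Since $480\kappa<1$, we have $b_j^2\le480\ell_j+\eta^2$ in either case. Therefore $\sum_jb_j^2\le1$.

**Constructing $x$.** In one duel, stop each part just after the first step at which the running sum of some $\mathrm{gap}_{w_j}$ exceeds $\Gamma$. Let $X_w$ and $x$ be as in (9) and (10).

Outside $\mathcal E$, neither part is cut. Then (7) and (8) give

$$X_{w_j}=\bar F_{w_j}-Y,\qquad X_u\ge\bar F_u-Y.$$

On $\mathcal E$, the stopped gap sums of every $w_j$ are at most $\Gamma+2$. So (7)–(9) give $|X_{w_j}|\le7\Gamma$ and $X_u\ge-\Gamma$. The uncut duel always has $|\bar F_w-Y|\le8\Gamma$. Consequently,

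$$|x^\top r_{w_j}-\gamma b_j|\le\frac{15\Gamma}m\le\frac\gamma{2d},\qquad x^\top r_u\ge h-y-\frac{9\Gamma}m\ge3\gamma.$$

The first bound gives $\big(\sum_j(x^\top r_{w_j})^2\big)^{1/2}\le\gamma+\gamma/\sqrt d\le2\gamma$. The hypothesis of Lemma 2 holds. ∎

### B.5 Proof of Lemma 6

Let $n=2^{16}d^2\iota$ and $Z(w)=\prod_{k=1}^n\lambda_k(w)$, where $\lambda_k\equiv0$ if trial $k$ is not run. As long as some partial product is nonzero, the sampling distribution is proportional to the partial products. Lemma 5 therefore gives

$$\mathbb EZ(w^\circ)\le\mathbb E\sum_wZ(w)\le|W|\,(1-2^{-13}/d)^n\le e^{-7d\iota}.$$

Let $\mathcal B$ be the event in the lemma. On $\mathcal B$, the weight of $w^\circ$ stays positive, so all $n$ trials are run and all are sound rejections. Soundness is determined before $\zeta$ is drawn. By (12), conditionally on the earlier trials,

$$\mathbb E\big[\lambda_k(w^\circ)^{-1};\ \text{trial $k$ is a sound rejection}\big]\le\exp\big(\tfrac32\cdot2^{-16}/d\big).$$

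Thus $\mathbb E[Z(w^\circ)^{-1};\mathcal B]\le e^{2d\iota}$. By the Cauchy–Schwarz inequality, $\Pr(\mathcal B)^2\le e^{-5d\iota}\le\xi^2$. ∎

### B.6 Proof of Theorem 2

Say that a *failure* occurs in any of the following cases.

1. Step 1 selects some $w$ with $\mathbb E_\pi\min\{G_w,\Gamma\}<\epsilon/4$, or omits one for which this mean is at least $0.9\epsilon$.
2. A trial is unsound.
3. A phase with $w^\circ$ among its challengers ends without an acceptance.

**Phases are regular until the first failure.** Initially $\mathrm{reg}(\pi)\le2$. Consider a regular phase with no failure. If it accepts $u$, then Lemmas 3 and 4 give

$$\mathrm{reg}(\pi\triangleright u)\le\epsilon-ph/3\le23\epsilon/24.$$

If it accepts nothing, then $w^\circ$ was not a challenger. By Lemma 1, (3) and (5),

$$(1-\xi)\,\mathrm{reg}(\pi)\le\mathbb E_\pi G_{w^\circ}\le0.9\epsilon+\Gamma\xi.$$

Since $\epsilon>1/K$, this also gives $\mathrm{reg}(\pi)\le23\epsilon/24$.

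**Failures are unlikely.** By the multiplicative Chernoff bounds, case 1 has probability at most $|W|\exp(-d\Lambda/(12\Gamma))\le\xi$ in each phase. Lemmas 4 and 6 cover the other cases. There are at most $\iota$ phases and $2^{16}d^2\iota^2$ trials, so the probability of any failure is negligible.

**Summing the regret.** The quantity $\mathbb E\widetilde R_K$ is the expected sum of $\mathrm{reg}(\cdot)$ over the policies played in the first $K$ episodes. Every term is nonnegative.

Call each prescribed group of episodes or duels a *batch*. Batches that begin after the first failure contribute at most $3\iota^2K\Pr(\text{failure})\le1$. We now count the other batches.

Step 1 contributes $O(d\Lambda)$ per phase. The episodes after the last phase contribute at most $1$.

A duel plays each of its two policies for $1/p$ episodes in expectation. By Lemma 3, it contributes at most $17\sigma$. By Lemma 4, the batches being counted in one trial contain $O(\Lambda/\sigma^2+d\Lambda/\sigma)$ duels. So for any $\sigma_0>0$, the trials with $\sigma\ge\sigma_0$ contribute

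$$O\big(d^2\iota^2\Lambda(1/\sigma_0+d)\big)=O\big(\iota^{10}(d^2/\sigma_0+d^3)\big).$$

By Lemma 3, each episode of a trial with $\sigma<\sigma_0$ contributes at most $9\sigma_0$. These trials add at most $9\sigma_0K$ in total.

We use three choices of $\sigma_0$.

- For $\sigma_0=\Delta/2$, no trial has $\sigma<\sigma_0$. The total is $O(\iota^{10}(d^2/\Delta+d^3))$.
- On tie-free instances, the same reasoning applies with $\sigma_0=\mathrm{gap}_{\min}/17$.
- For $\sigma_0=d/\sqrt K$, the total is $O(\iota^{10}(d\sqrt K+d^3))$.

Applying Theorem 1 and restoring the scale $B$ completes the proof. ∎

### B.7 Proof of Theorem 3

Put $k=d-2$, $\Delta'=\max\{\Delta,\ dB/\sqrt K\}$ and $\varepsilon=2\Delta'/B\le1/4$. Let $\mathcal A$ be a set of at least $e^{k/8}$ unit vectors in $\mathbb R^k$ with pairwise inner products at most $1/2$. It can be chosen greedily from $\{\pm k^{-1/2}\}^k$, because by Hoeffding's inequality each choice excludes at most a fraction $e^{-k/8}$ of the cube.

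**The instances.** There is one instance for each $z\in\mathcal A$. It has two states, $s_{\rm init}$ and $s_1$, and all costs equal $1$. From $s_{\rm init}$, action $a$ reaches $g$ with probability $1/2+\varepsilon a^\top z$. From $s_1$, every action reaches $g$ with probability $1/B$. All other transitions go to $s_1$. This instance is represented by

$$\phi(s_{\rm init},a)=(1,a,0)/\sqrt2,\qquad\phi(s_1,a)=(0,0,1),\qquad\theta=(\sqrt2,0,1),$$

$$\mu(g)=(1/\sqrt2,\ \sqrt2\,\varepsilon z,\ 1/B),\qquad\mu(s_1)=(1/\sqrt2,\ -\sqrt2\,\varepsilon z,\ 1-1/B).$$

Assumption 1 holds, since $\|\int f\,d\mu\|_2^2\le(3+8\varepsilon^2)\|f\|_\infty^2$. We have $V^\star(s_1)=B\ge V^\star(s_{\rm init})$, and the instance is tie-free. At $s_{\rm init}$, each $a\ne z$ has gap $B\varepsilon(1-a^\top z)\ge\Delta'$.

**A common reference law.** Let $n=\lfloor(k/(64\varepsilon))^2\rfloor$, so that $1\le n\le K$. In episode $i$, let $a_i$ be the first action. Let $y_i=1$ if it reaches the goal, and $y_i=-1$ otherwise. The time spent at $s_1$ does not depend on $z$, so we treat it as internal randomness of the learner. Let $\mathbb P_z$ be the law of the first $n$ episodes.

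We bound likelihood ratios by the regret of an online predictor, in the spirit of Abbasi-Yadkori et al. (2012). The losses

$$l_i(v)=-\ln(1/2+y_ia_i^\top v)$$

are convex and $4$-Lipschitz on the ball $\|v\|_2\le\varepsilon$. Run projected online gradient descent on this ball from $v_1=0$, with step size $\eta=\varepsilon/(4\sqrt n)$. Its standard guarantee (Zinkevich, 2003) is that, on every sequence and for every $v$ in the ball,

$$\sum_{i=1}^n\big(l_i(v_i)-l_i(v)\big)\le\frac{\varepsilon^2}{2\eta}+8\eta n=4\varepsilon\sqrt n\le\frac k{16}.$$

Let $\mathbb Q$ be the law under which the same learner sees outcome $y_i$ with probability $1/2+y_ia_i^\top v_i$. This law does not depend on $z$. Taking $v=\varepsilon z$ gives $d\mathbb P_z/d\mathbb Q\le e^{k/16}$.

**The regret.** Let $E_z$ be the event that more than half of $a_1,\dots,a_n$ equal $z$. These events are disjoint, so $\sum_z\mathbb P_z(E_z)\le e^{k/16}$. Some $z$ therefore has $\mathbb P_z(E_z)\le e^{-k/16}\le1/e$. On that instance,

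$$\mathbb E[R_K]\ge(1-1/e)\,\frac{n\Delta'}2=\Omega\Big(\frac{d^2B^2}{\Delta'}\Big)=\Omega\big(\min\{d^2B^2/\Delta,\ dB\sqrt K\}\big).\qquad∎$$

### B.8 Proof of Proposition 4

Take one state and two actions, with the standard basis vectors as features. Waiting costs $0$ and reaches $g$ with probability $p$. Quitting costs $1$ and reaches $g$ surely. For $p=0$, we have $V^\star=1$ and all gaps vanish. For $p>0$, we have $V^\star=0$ and quitting has gap $1$. So all these instances belong to the class.

If the algorithm does not finish almost surely when $p=0$, its expected regret is infinite. Otherwise, when $p=0$, it quits $K$ times after an almost surely finite number $N$ of waiting steps. Coupling the two instances shows that, for $p>0$, it quits $K$ times with probability at least $\mathbb E_0(1-p)^N$. This tends to $1$ as $p\to0$, so the supremum of the expected regret is at least $K$. ∎
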